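# A NEARLY OPTIMAL PROJECTION METHOD FOR LIPSCHITZ EQUILIBRIUM PROBLEMS THAT ARE PSEUDOMONOTONE NEAR THE FEASIBLE SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a logarithmic factor, how many diagonal subgradients a deterministic method needs for a class of nonsmooth pseudomonotone equilibrium problems in Hilbert spaces. The bifunction is assumed to be pseudomonotone, Lipschitz in its first variable, and convex and lower semicontinuous in its second, on a neighbourhood of the feasible set whose width may be of the order of the accuracy. For solvable problems of this kind, we give a projection method that finds an $\varepsilon$-solution with $O(\varepsilon^{-2}\log^4(1/\varepsilon))$ subgradients and projections. Convex minimization already requires order $\varepsilon^{-2}$. If pseudomonotonicity is weakened to the Minty condition, we show that the deterministic complexity for Lipschitz bifunctions is exactly of order $\varepsilon^{-4}$. As an application, we obtain a strongly convergent method, free of the operator norm, for solvable split problems with two bifunctions of the above pseudomonotone class.

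**Keywords.** Pseudomonotone bifunction; Projection method; Oracle complexity; Minty condition; Split equilibrium problem.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For a bifunction $f$ that vanishes on the diagonal and is convex in its second variable, the *equilibrium problem* [1] asks for a point $x^*\in C$ with

$$f(x^*,y)\ge 0,\quad \forall y\in C. \tag{1.1}$$

Its solution set is written $EP(f,C)$. Given two such problems and a bounded linear operator $A$, the *split equilibrium problem* asks for $x^*\in EP(f_1,C)$ with $Ax^*\in EP(f_2,Q)$.

Proximal methods for (1.1) solve an auxiliary equilibrium problem at every step, and extragradient methods [2] solve auxiliary convex programs. Santos and Scheimberg [3] studied the much cheaper iteration

$$x_{n+1}=P_C(x_n-\alpha_ng_n),\qquad g_n\in\partial f(x_n,\cdot)(x_n), \tag{1.2}$$

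which uses one *diagonal subgradient* and one projection. Hieu [4] extended it to split problems. Ogbuisi [5] added an inertial term, with the aim of speeding it up, and a step size that avoids the norm of $A$. These works treat pseudomonotone bifunctions under an extra paramonotonicity condition. They leave open a basic question: *how fast can a method that uses only diagonal subgradients and projections solve a pseudomonotone problem?*

To make the question precise, let $f(\cdot,y)$ be $L$-Lipschitz, and let $R$ bound the distance from the starting point to $EP(f,C)$. We call $x\in C$ an *$\varepsilon$-solution* if

$$f(x,y)\ge-\varepsilon L\,(R+\|y-x\|),\quad\forall y\in C. \tag{1.3}$$

If $\operatorname{diam}C\le R$, this gives $\inf_{y\in C}f(x,y)\ge-2\varepsilon LR$. The functions $f(x,\cdot)$ may be nonsmooth, so the diagonal subgradient may be discontinuous.

For pseudomonotone variational inequalities with a Lipschitz operator, Dang and Lan [6] obtained the bound $O(\varepsilon^{-2})$. Their argument depends on the continuity of the operator. In monotone settings, bounds of order $\varepsilon^{-2}$ up to logarithms come from the recursive regularization of Allen-Zhu [7]; see [8] for nonsmooth convex functions and [9] for saddle problems. That technique does not carry over, because adding a regularizer can destroy pseudomonotonicity [10].

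The basic estimates for (1.2) rest instead on the *Minty condition*

$$\exists x^*\in C:\quad f(y,x^*)\le0,\quad\forall y\in C, \tag{1.4}$$

which every solvable pseudomonotone problem satisfies. Under (1.4), ellipsoid methods are available for Lipschitz operators [11] and for set-valued operators with a resolvent oracle [12], with bounds that depend on the dimension. A two-level scheme in the style of Konnov's combined relaxation methods [13] gives the dimension-free bound $O(\varepsilon^{-4})$; see Theorem 3.2(i). We know of no better published bound for nonsmooth pseudomonotone problems.

We prove the following results.

1. Suppose that the problem is solvable, and that pseudomonotonicity and the Lipschitz and convexity conditions A1–A3 below hold within distance $\varepsilon R$ of $C$. Then $O(\varepsilon^{-2}\log^4(1/\varepsilon))$ subgradients and projections suffice (Theorem 3.1). For deterministic methods this is optimal up to the logarithm. We need no paramonotonicity, weak continuity, bound on the subgradients, or knowledge of $L$.
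2. With (1.4) in place of pseudomonotonicity, deterministic methods need order $\varepsilon^{-4}$ subgradients, even when $C=H$ (Theorem 3.2). Thus the first result is out of reach of any argument based on (1.4) alone.
3. For solvable split problems whose bifunctions satisfy A1–A3, we obtain strong convergence without knowledge of $\|A\|$. Both equilibrium errors can be made $O(n^{-1/2}\log^2n)$ after $n$ subgradients (Theorem 4.1).

Our method borrows its geometric sequence of scales from [7], but it adds ball constraints, which preserve pseudomonotonicity, where [7] adds regularizers. The balls may cut off every solution. We place them so that they nevertheless exert almost no force on a solution of the final constrained problem.

## 2. PRELIMINARIES

We write $B(c,r)$ for a closed ball. The metric projection $P_C$ is nonexpansive and satisfies

$$\langle x-P_Cx,\;w-P_Cx\rangle\le0,\quad\forall x\in H,\ w\in C. \tag{2.1}$$

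**Definition 2.1.** A bifunction $f$ is *monotone* on a set $D$ if $f(x,y)+f(y,x)\le0$ for all $x,y\in D$. It is *pseudomonotone* on $D$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in D$.

The first lemma is classical; see [14].

**Lemma 2.1.** *Let $D$ be nonempty, closed and convex, and let $f$ be pseudomonotone on $D$ with $f(x,x)=0$. Suppose that each $f(x,\cdot)$ is convex and lower semicontinuous and each $f(\cdot,y)$ is continuous. Then*

$$EP(f,D)=\{z\in D: f(y,z)\le0,\ \forall y\in D\}.$$

*This set is closed and convex, and it is nonempty if $D$ is bounded.*

*Proof.* Pseudomonotonicity gives one inclusion. Conversely, let $z$ lie in the right-hand set, let $y\in D$, and put $y_t=z+t(y-z)$ for $t\in(0,1)$. Convexity gives $0\le(1-t)f(y_t,z)+tf(y_t,y)$. Hence $f(y_t,y)\ge0$, and $t\to0$ gives $f(z,y)\ge0$.

The sets $G(y)=\{z\in D:f(y,z)\le0\}$ are closed and convex, and they are weakly compact if $D$ is bounded. If $z\in\operatorname{conv}\{y_1,\dots,y_m\}$, then $f(z,y_i)\ge0$ for some $i$, so $z\in G(y_i)$. Fan's KKM lemma [15] therefore gives a point common to all $G(y)$. $\square$

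The next lemma shows that the intersections of balls we use are never very thin.

**Lemma 2.2.** *Let $K\ge1$ and $0\le k\le K$. Let $c_1,\dots,c_k\in C$ and $R_1,\dots,R_k\ge S>0$ satisfy $c_j\in B(c_i,R_i)$ whenever $i<j$. Let $v\in C$ belong to all the balls $B(c_j,R_j)$, and let $0<a\le S/(16K^{3/2})$. Then there is $w\in C$ with*

$$\|w-v\|\le3a\sqrt K,\qquad \|w-c_j\|\le R_j-a\quad(1\le j\le k).$$

*Proof.* Let $J=\{j:\|v-c_j\|\ge R_j-4a\sqrt K\}$. If $J=\emptyset$, take $w=v$. Otherwise, for $j\in J$ we have $\|v-c_j\|\ge S/2$, and we put $n_j=(v-c_j)/\|v-c_j\|$. For $i<j$ in $J$,

$$\langle n_i,v-c_j\rangle=\|v-c_i\|-\langle n_i,c_j-c_i\rangle\ge-4a\sqrt K.$$

Thus $\langle n_i,n_j\rangle\ge-8a\sqrt K/S\ge-1/(2K)$.

Let $q=\sum_{j\in J}\lambda_jn_j$ be the point of least norm in $\operatorname{conv}\{n_j:j\in J\}$. Then

$$\|q\|^2\ge\sum_{j\in J}\lambda_j^2-\frac1{2K}\ge\frac1{2K},\qquad\langle q,n_j\rangle\ge\|q\|^2\quad(j\in J).$$

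Put $w=v-2aq/\|q\|^2$, so that $\|w-v\|\le3a\sqrt K$. The vector $w-v$ is a nonnegative combination of the vectors $c_j-v$ with coefficient sum at most $8aK/S\le1$. Hence $w\in C$.

For $j\not\in J$, the triangle inequality gives $\|w-c_j\|\le R_j-a$. For $j\in J$, the inequality $\|b+e\|\le\|b\|+\langle b,e\rangle/\|b\|+\|e\|^2/(2\|b\|)$ gives

$$\|w-c_j\|\le R_j-2a+9a^2K/S\le R_j-a.\qquad\square$$

The last lemma measures the effect of deleting one ball constraint.

**Lemma 2.3.** *Let $\varphi$ be a convex function on a convex set $D$, and let $z\in D\cap B(c,S)$ with $\varphi(z)=0$. Let $s,\beta\ge0$ and $0\le\kappa\le\frac12$. Suppose that*

*(i) $\varphi(y)\ge-s\|y-z\|$ for all $y\in D\cap B(c,S)$;*

*(ii) $\varphi(x)\le\beta S$ for some $x\in D\cap B(c,\kappa S)$.*

*Then $\varphi(y)\ge-\sqrt{(1+8\kappa^2)s^2+8\beta^2}\,\|y-z\|$ for all $y\in D$.*

*Proof.* Let $y\in D\setminus\{z\}$, and put $u=(y-z)/\|y-z\|$, $n=(z-c)/S$ and $\alpha=\langle u,n\rangle$. If $\|n\|<1$ or $\alpha<0$, then $z+\theta u\in D\cap B(c,S)$ for small $\theta>0$. In that case convexity gives $\varphi(y)\ge-s\|y-z\|$.

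Now let $\|n\|=1$ and $\alpha\in[0,1]$. The vector $e=(x-z)/S$ satisfies $\|e+n\|\le\kappa$. So $\langle e,n\rangle\le-\frac12$, and the component of $e$ orthogonal to $n$ has norm at most $\kappa$. Put $t_0=\alpha/|\langle e,n\rangle|\le2\alpha$.

For $t>t_0$ we have $\langle u+te,n\rangle<0$. For small $\theta>0$, the point $z+\theta(u+te)$ therefore lies in $B(c,S)$ and is a convex combination of $z,y,x$. By (i), (ii) and convexity,

$$-s\|u+te\|\le\frac{\varphi(y)}{\|y-z\|}+t\beta.$$

Let $t\downarrow t_0$. Since $u+t_0e$ is orthogonal to $n$, its norm is at most $\sqrt{1-\alpha^2}+2\alpha\kappa$. Consequently,

$$-\frac{\varphi(y)}{\|y-z\|}\le s\sqrt{1-\alpha^2}+2\alpha(s\kappa+\beta)\le\sqrt{s^2+4(s\kappa+\beta)^2}.$$

The claim follows from $4(s\kappa+\beta)^2\le8s^2\kappa^2+8\beta^2$. $\square$

## 3. MAIN RESULTS

Fix $\rho>0$ and let $U=\{x\in H:\operatorname{dist}(x,C)\le\rho\}$. We impose the following conditions on $f:U\times U\to\mathbb R$.

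- **A1.** $f$ is pseudomonotone on $U$, and $f(x,x)=0$.
- **A2.** $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in U$.
- **A3.** $|f(x,y)-f(x',y)|\le L\|x-x'\|$ for all $x,x'\in U$ and $y\in C$.

An *oracle* is any map $g:C\to H$ such that

$$f(x,y)\ge\langle g(x),y-x\rangle,\quad\forall x\in C,\ y\in U. \tag{3.1}$$

One exists because $C\subset\operatorname{int}U$. We use only the direction $\hat g(x)=g(x)/\|g(x)\|$, with $\hat g(x)=0$ if $g(x)=0$.

The building block of the method is a run of steps of the form (1.2) inside a ball.

**Procedure 3.1 (a round).** The data are a centre $c\in C$, a radius $r>0$, a length $N\in\mathbb N$, and a map $d:C\to B(0,1)$. Put $\eta=N^{-1/2}$, $h=\eta r$ and $x_1=c$. For $t=1,\dots,N$, compute

$$y_t=P_C(x_t-h\,d(x_t)),\qquad p_t=\frac{x_t-y_t}{h},\qquad x_{t+1}=P_{B(c,r)}y_t.$$

Return $\bar p=\frac1N\sum_tp_t$. The round is called *quiet* if $\|\bar p\|\le4\eta$.

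Since $x_{t+1}$ lies on the segment $[c,y_t]$, the *points of the round* $x_1,\dots,x_N$ belong to $C\cap B(c,r)$.

**Algorithm 3.1.** Given $c_0\in C$, $R>0$ and $\varepsilon\in(0,1)$, put $D_0=C$ and

$$K=\Big\lceil\log_2\frac2\varepsilon\Big\rceil,\quad N=\big\lceil(256K)^2(\varepsilon^{-2}+K)\big\rceil,\quad R_k=2^{-k}R,\quad r_k=\frac{R_k}{12\sqrt K}.$$

For $k=0,\dots,K-1$, perform the following stage.

*Step 1.* Set $c=c_k$. For $x\in D_k$, put $d_k(x)=\hat g(x)$. For $x\in C\setminus D_k$, put $d_k(x)=(x-c_j)/\|x-c_j\|$, where $j\in\{1,\dots,k\}$ is the first index with $\|x-c_j\|>R_j$.

*Step 2.* Run a round with data $(c,r_k,N,d_k)$. If it is not quiet, replace $c$ by

$$c^+=P_C\Big(c-\frac{r_k}2\frac{\bar p}{\|\bar p\|}\Big)$$

and repeat Step 2.

*Step 3.* Let $c_{k+1}$ be a point of the quiet round that belongs to $D_k$, and put $D_{k+1}=D_k\cap B(c_{k+1},R_{k+1})$.

The output is $c_K$.

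**Remark 3.1.** The algorithm never projects onto $D_k$ for $k\ge1$. The ball constraints are handled by Polyak's switching rule [16], and $P_{B(c,r)}$ is a rescaling about $c$.

**Theorem 3.1.** *Assume A1–A3 with $\rho\ge\varepsilon R$, and suppose that $EP(f,C)\ne\emptyset$. Put $\Delta=\operatorname{dist}(c_0,EP(f,C))$. Then Algorithm 3.1 is well defined for every oracle, and its output satisfies (1.3). The number of oracle calls and projections onto $C$ is at most an absolute constant times*

$$\varepsilon^{-2}K^3\big(K+\Delta^2/R^2\big).$$

*In particular, it is $O(\varepsilon^{-2}\log^4(2/\varepsilon))$ when $R\ge\Delta$.*

The proof uses three lemmas. The first is a version of the regret bound for online gradient descent [17].

**Lemma 3.1.** *Consider a round, and let $w\in C$.*

*(i) If the round is quiet, then one of its points satisfies*

$$\langle d(x_t),x_t-w\rangle\le2\eta r+4\eta\|w-c\|.$$

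*(ii) If it is not quiet and $\langle d(x_t),x_t-w\rangle\ge0$ for all $t$, then $n=\bar p/\|\bar p\|$ satisfies*

$$\langle n,c-w\rangle\ge\frac r2,\qquad\Big\|P_C\Big(c-\frac r2n\Big)-w\Big\|^2\le\|c-w\|^2-\frac{r^2}4.$$

*Proof.* We have $\|p_t\|\le1$ because $x_t\in C$. For $b\in B(c,r)$,

$$\|x_{t+1}-b\|^2\le\|x_t-b\|^2-2h\langle p_t,x_t-b\rangle+h^2.$$

Summation gives $\frac1N\sum_t\langle p_t,x_t-b\rangle\le\frac{r^2}{2hN}+\frac h2=\eta r$. Maximizing over $b$, we obtain

$$\frac1N\sum_t\langle p_t,x_t-c\rangle\le\eta r-r\|\bar p\|.$$

By (2.1), $\langle d(x_t)-p_t,y_t-w\rangle\le0$, and hence

$$\langle d(x_t)-p_t,x_t-w\rangle\le h\langle d(x_t)-p_t,p_t\rangle\le h.$$

Therefore

$$\frac1N\sum_t\langle d(x_t),x_t-w\rangle\le2\eta r-r\|\bar p\|+\langle\bar p,c-w\rangle. \tag{3.2}$$

This proves (i). In case (ii), dividing (3.2) by $\|\bar p\|>4\eta$ gives $\langle n,c-w\rangle\ge r/2$. The last inequality follows by expanding the square and using the nonexpansiveness of $P_C$. $\square$

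The second lemma applies pseudomonotonicity at points that are not solutions. Its ball argument is adapted from the usual analysis of normalized subgradients [18].

**Lemma 3.2.** *Assume A1–A3. Let $x,v\in C$ and $0<\gamma\le\rho$. If $\langle\hat g(x),x-v\rangle<\gamma$, then $f(v,x)\le L\gamma$.*

*Proof.* The point $v'=v+\gamma\hat g(x)$ lies in $U$ and satisfies $\langle g(x),v'-x\rangle\ge0$, also when $g(x)=0$. By (3.1), $f(x,v')\ge0$. Thus $f(v',x)\le0$ by A1, and $f(v,x)\le L\gamma$ by A3. $\square$

In Algorithm 3.1, the number $\eta=N^{-1/2}$ satisfies

$$\eta\le\frac{\varepsilon}{256K},\qquad\eta\le\frac1{256K^{3/2}}. \tag{3.3}$$

**Lemma 3.3.** *Under the assumptions of Theorem 3.1, suppose that stage $k$ has produced a quiet round with centre $c$. For every $v\in D_k$ with $\|v-c\|\le R_k$, some point $x$ of this round satisfies*

$$x\in D_k,\qquad f(v,x)\le32L\eta\sqrt K\,R_k.$$

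*Proof.* Put $a=8\eta R_k$. By construction, $c_j\in D_{j-1}$ for $1\le j\le k$. In view of (3.3), Lemma 2.2 applies with $S=R_k$. It gives $w\in C$ with

$$\|w-v\|\le3a\sqrt K\le R_k/4,\qquad\|w-c_j\|\le R_j-a\quad(1\le j\le k).$$

By Lemma 3.1(i), some point $x$ of the round satisfies

$$\langle d_k(x),x-w\rangle\le2\eta r_k+5\eta R_k<a.$$

If $x\not\in D_k$, then the index $j$ of Step 1 gives

$$\langle d_k(x),x-w\rangle\ge\|x-c_j\|-\|w-c_j\|>a,$$

a contradiction. Hence $x\in D_k$, and

$$\langle\hat g(x),x-v\rangle<a+3a\sqrt K\le32\eta\sqrt K\,R_k.$$

The right-hand side is at most $\varepsilon R\le\rho$, so Lemma 3.2 applies. $\square$

*Proof of Theorem 3.1.* We first show by induction that each stage can be completed. Let $z_0$ be the point of $EP(f,C)$ nearest to $c_0$. For $k\ge1$, the set $D_k$ is bounded, closed and convex, and it contains $c_k$. Lemma 2.1 gives $z_k\in EP(f,D_k)$, and $\|z_k-c_k\|\le R_k$.

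We have $\langle d_k(x),x-z_k\rangle\ge0$ for all $x\in C$. For $x\in D_k$, this follows from $\langle g(x),z_k-x\rangle\le f(x,z_k)\le0$. For $x\not\in D_k$, it holds because $z_k$ lies in the ball that $x$ violates.

By Lemma 3.1(ii), each round that is not quiet reduces $\|c-z_k\|^2$ by at least $R_k^2/(576K)$. Thus stage $0$ has at most $1+576K\Delta^2/R^2$ rounds, and each later stage has at most $1+576K$.

Step 3 is possible for $k=0$ because $D_0=C$. For $k\ge1$, the last centre satisfies $\|c-z_k\|\le R_k$, so Lemma 3.3 with $v=z_k$ provides a point of the round in $D_k$. Each round uses at most $N$ oracle calls and $N+1$ projections onto $C$, and $N=O(K^2\varepsilon^{-2})$. This proves the stated count.

We now estimate the error. By Lemma 2.1 there is $z\in EP(f,D_K)$. Put

$$\beta=64L\eta\sqrt K,\qquad\kappa=\frac1{3\sqrt K},\qquad s_K=0,\qquad s_k=\Big(\big(1+\tfrac1K\big)s_{k+1}^2+8\beta^2\Big)^{1/2}.$$

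We claim that, for $k=K,K-1,\dots,0$,

$$f(z,y)\ge-s_k\|y-z\|,\quad\forall y\in D_k. \tag{3.4}$$

This holds for $k=K$. Suppose that it holds for $k+1$, and let $c$ be the centre of the quiet round of stage $k$. Since $z\in D_{k+1}$, we have $\|z-c\|\le R_{k+1}+r_k\le R_k$. Lemma 3.3 with $v=z$ gives a point $x\in D_k$ of that round with

$$f(z,x)\le\beta R_{k+1},\qquad\|x-c_{k+1}\|\le2r_k=\kappa R_{k+1}.$$

Apply Lemma 2.3 to $\varphi=f(z,\cdot)$, the set $D_k$ and the ball $B(c_{k+1},R_{k+1})$. Since $8\kappa^2\le1/K$, it gives (3.4) for $k$.

Solving the recursion, we find

$$s_0^2=8\beta^2K\Big(\big(1+\tfrac1K\big)^K-1\Big)\le16\beta^2K.$$

Hence $s_0\le256L\eta K\le\varepsilon L$. Finally, $\|c_K-z\|\le R_K\le\varepsilon R/2$. By A3 and (3.4), for every $y\in C$,

$$f(c_K,y)\ge-\varepsilon L\|y-z\|-LR_K\ge-\varepsilon L\|y-c_K\|-2LR_K\ge-\varepsilon L(R+\|y-c_K\|).\qquad\square$$

If $C$ is bounded and contains a known ball, no assumption outside $C$ is needed.

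**Corollary 3.1.** *Let $\operatorname{diam}C\le R$ and $B(c_0,\sigma)\subset C$ with $\sigma>0$. Let $f:C\times C\to\mathbb R$ be pseudomonotone, zero on the diagonal, convex in its second variable, and $L$-Lipschitz in each variable. For $\varepsilon\in(0,1)$, a point $x\in C$ with $\inf_{y\in C}f(x,y)\ge-2\varepsilon LR$ can be found with*

$$O\Big(\frac{R^2}{\sigma^2\varepsilon^2}\log^4\frac R{\sigma\varepsilon}\Big)$$

*diagonal subgradients and projections onto $C$.*

*Proof.* Put $C'=(1-\varepsilon)C+\varepsilon c_0$. Then $C'+B(0,\varepsilon\sigma)\subset C$, and $P_{C'}$ is obtained from $P_C$ by rescaling. Lemma 2.1 gives $EP(f,C')\ne\emptyset$. Apply Theorem 3.1 on $C'$ with accuracy $\varepsilon\sigma/R\le\varepsilon/2$. The output satisfies $f(x,y)\ge-\varepsilon LR$ for $y\in C'$, and every point of $C$ is within distance $\varepsilon R$ of $C'$. $\square$

We turn to lower bounds. A *deterministic method* chooses each query point, and its output, as an arbitrary function of the previous oracle answers. It may know $C$, $L$, $R$ and $\varepsilon$. In both lower bounds, $C=H=\ell^2$, the starting point is $0$, and $R=1$.

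Both hard instances depend on a finite orthonormal family, which we choose during the run by the resisting-oracle device of Nemirovski and Yudin [19]. In answering a query, we treat its coordinates along the vectors not yet chosen as zero. A vector is chosen when it first appears in an answer. It is taken orthogonal to the vectors chosen earlier and to all queries so far, including the present one. At the end, the remaining vectors are chosen orthogonal to all queries and to the output. All answers are then correct for the completed family.

The following bound is essentially that of [19].

**Proposition 3.1.** *Let $n$ be a positive integer with $n<1/(4\varepsilon^2)$. No deterministic method finds an $\varepsilon$-solution of every solvable problem satisfying A1–A3 with fewer than $n$ oracle calls.*

*Proof.* Let $f(x,y)=\varphi(y)-\varphi(x)$, where

$$\varphi(x)=\max\{-n^{-1/2},\langle e_1,x\rangle,\dots,\langle e_n,x\rangle\}.$$

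Then $L=1$, and the unit vector $x^*=-n^{-1/2}\sum_ie_i$ is a solution. The oracle returns the gradient of the first maximal term, so each answer involves at most one new vector. After fewer than $n$ calls, the output $x$ is orthogonal to some $e_i$, and hence $\varphi(x)\ge0$. Thus $f(x,x+x^*)=-n^{-1/2}<-2\varepsilon$, and (1.3) fails. $\square$

**Theorem 3.2.** *Consider bifunctions on $C\times C$ that vanish on the diagonal, are convex in the second variable, are $L$-Lipschitz in each variable, and satisfy (1.4) with $\|x^*-c_0\|\le R$. Let the oracle return diagonal subgradients of norm at most $L$, and let $\varepsilon\in(0,1)$.*

*(i) An $\varepsilon$-solution can be found with $O(\varepsilon^{-4})$ oracle calls.*

*(ii) If $m$ is an integer with $2\le m<1/(16\varepsilon)$, then every deterministic method needs more than $\frac34m^2(m^2-1)$ calls on some such problem with $C=\ell^2$.*

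*Proof.* (i) Starting from $c_0$, run rounds with $d=\hat g$, $r=\varepsilon R/2$ and $N=\lceil16/\varepsilon^2\rceil$, and update the centre as in Lemma 3.1(ii). That lemma, with $w=x^*$, shows that a quiet round occurs among the first $1+16/\varepsilon^2$. Let $c$ be its centre. For $y\in C$, choose $x_t$ by Lemma 3.1(i) with $w=y$. Then

$$f(c,y)\ge\langle g(x_t),y-x_t\rangle-Lr\ge-L\big(r+2\eta r+4\eta\|y-c\|\big).$$

Since $\eta\le\varepsilon/4$, the point $c$ satisfies (1.3).

(ii) *The instance.* Take orthonormal vectors $e_{ji}$ with $1\le j,i\le m^2$, and call those with a common $j$ a block. Put

$$a=m^{-2},\qquad\tau=\frac1{2m},\qquad x^*=-a\sum_{j,i}e_{ji},\qquad u_j(x)=\Big(\sum_i\big(\langle e_{ji},x\rangle+a\big)_+^2\Big)^{1/2}.$$

Then $\|x^*\|=1$, and $u=(u_j)_j$ is a $1$-Lipschitz map into Euclidean space.

If $\|u(x)\|<\tau$, put $g(x)=0$. Otherwise, let $J=J(x)$ be the first index with $\sum_{j\le J}u_j(x)^2\ge\tau^2$, and let

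$$p(x)=(u_1(x),\dots,u_{J-1}(x),\theta u_J(x),0,\dots,0),$$

where $\theta\in(0,1]$ is determined by $\|p(x)\|=\tau$. When $p_j(x)>0$, let $i_j(x)$ be the first $i$ with $\langle e_{ji},x\rangle>-a$. Put

$$g(x)=\frac1\tau\sum_{j:\,p_j(x)>0}p_j(x)\,e_{j,i_j(x)}.$$

In both cases, $\|g(x)\|\le1$ and $\langle g(x),x-x^*\rangle\ge0$. Define

$$f(x,y)=\sup_{x'\in H}\big\{\langle g(x'),y-x'\rangle-2\|x-x'\|\big\}.$$

We have $\langle g(x),y-x\rangle\le f(x,y)\le\|y-x\|$. Thus $f(x,x)=0$, and $g(x)$ is a diagonal subgradient. Moreover, $f$ is convex in $y$, is $2$-Lipschitz in each variable, and satisfies $f(\cdot,x^*)\le0$. So it belongs to the class with $L=2$.

*Points with $\|u(x)\|\ge2\tau$ are not $\varepsilon$-solutions.* Suppose that $p=p(x)$ and $p'=p(x')$ are both defined. We claim that

$$\langle p,p'\rangle\ge\tau^2-\tau\|x-x'\|. \tag{3.5}$$

By symmetry, we may assume that either $J(x)<J(x')$, or $J(x)=J(x')=J$ and $p_J\le p'_J$. Then $(p_j-p'_j)_+\le|u_j(x)-u_j(x')|$ for every $j$. Hence $\langle p,p-p'\rangle\le\tau\|x-x'\|$, which is (3.5).

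Now let $\|u(x)\|\ge2\tau$, and consider the unit vector

$$v=\frac1{m\tau}\sum_{j,i}p_j(x)e_{ji}.$$

We have $\langle g(x'),v\rangle\ge0$ for all $x'$. If $\|x'-x\|\le\tau/2$, then $p(x')$ is defined, and (3.5) gives

$$\langle g(x'),v\rangle=\frac{\langle p(x'),p(x)\rangle}{m\tau^2}\ge\frac1{2m}=\tau.$$

Consequently,

$$f(x,x-v)\le\sup_{x'}\{-\langle g(x'),v\rangle-\|x-x'\|\}\le-\frac\tau2=-\frac1{4m}<-4\varepsilon,$$

and (1.3) fails.

*Counting the calls.* Each answer involves at most one vector from each block. As long as at least $m^2/4$ vectors of block $j$ remain unchosen, every query satisfies $u_j(x)\ge am/2=\tau$. Then $J(x)\le j$, and the answer involves no later block.

So block $j+1$ can first appear only more than $3m^2/4$ calls after block $j$ first appears. After at most $\frac34m^2(m^2-1)$ calls, the last block has not appeared. The output $x$ is then orthogonal to that block, and $\|u(x)\|\ge am=2\tau$. $\square$

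## 4. THE APPLICATION TO SPLIT EQUILIBRIUM PROBLEMS

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. Let $f_1$ and $f_2$ satisfy A1–A3 relative to $C$ and $Q$, with common constants $\rho,L$ and oracles $g_1,g_2$. Put

$$\Gamma=\{(x,Ax):x\in EP(f_1,C),\ Ax\in EP(f_2,Q)\}\subset H_1\times H_2.$$

This set is closed and convex by Lemma 2.1. We combine Algorithm 3.1 with Haugazeau's projection onto two half-spaces, which has a closed form [20].

**Algorithm 4.1.** Choose $\xi_0\in H_1\times H_2$ and a positive nonincreasing sequence $\delta_i\to0$ with $\delta_1\le\rho$. Set $\xi=(\xi',\xi'')=\xi_0$. To *cut with* a half-space $T$ means to replace $\xi$ by the projection of $\xi_0$ onto

$$T\cap\{w:\langle\xi-\xi_0,w-\xi\rangle\ge0\}$$

and then return to Step 1 of the current epoch.

In epoch $i=1,2,\dots$, let $\bar r_i$ and $N_i$ be the values of $r_0$ and $N$ in Algorithm 3.1 for $R=\delta_i$ and $\varepsilon=2^{-i}$. Thus $\bar r_i=\delta_i/(12\sqrt{i+1})$.

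*Step 1.* Put $\zeta=(c,b)=(P_C\xi',P_Q\xi'')$. If $\|\xi-\zeta\|>\bar r_i/4$, cut with $\{w:\langle\xi-\zeta,w-\zeta\rangle\le0\}$.

*Step 2.* Put $e=A\xi'-\xi''$. If $\|e\|>\delta_i$, cut with $\{(w',w''):\langle A^*e,w'\rangle\le\langle e,w''\rangle\}$.

*Step 3.* Run a round on $C$ with data $(c,\bar r_i,N_i,\hat g_1)$. If it is not quiet, cut with $\{(w',w''):\langle\bar p,c-w'\rangle\ge\bar r_i\|\bar p\|/2\}$. Otherwise, do the same in the second component, on $Q$ with data $(b,\bar r_i,N_i,\hat g_2)$.

*Step 4.* If both rounds are quiet, run Algorithm 3.1 with $R=\delta_i$ and $\varepsilon=2^{-i}$, for $f_1$ from $c$ and for $f_2$ from $b$. Denote the outputs by $x^i$ and $u^i$, and pass to the next epoch.

**Theorem 4.1.** *Under the above assumptions, suppose that $\Gamma\ne\emptyset$, and put $\Delta=\operatorname{dist}(\xi_0,\Gamma)$. Then every epoch is finite, and $(x^i,u^i)$ converges strongly to $P_\Gamma\xi_0$. Moreover,*

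$$f_1(x^i,y)\ge-2^{-i}L(\delta_i+\|y-x^i\|),\quad\forall y\in C,$$

$$f_2(u^i,y)\ge-2^{-i}L(\delta_i+\|y-u^i\|),\quad\forall y\in Q,$$

*and $\|Ax^i-u^i\|\le(2+\|A\|)\delta_i$. The first $i$ epochs use $O\big(4^ii^3(i+\Delta^2/\delta_i^2)\big)$ oracle calls.*

*Proof.* Every half-space used in a cut contains $\Gamma$. This follows from (2.1) in Step 1, from the definition of $\Gamma$ in Step 2, and from Lemmas 2.1 and 3.1(ii) in Step 3. Its distance from $\xi$ is at least $\bar r_i/4$ in Steps 1 and 3, and at least $\delta_i/\sqrt{1+\|A\|^2}$ in Step 2.

By induction and (2.1), $\xi$ is always the projection of $\xi_0$ onto a closed convex set containing $\Gamma$. Hence $\|\xi-\xi_0\|\le\Delta$. A cut with $T$ that produces $\xi^+$ satisfies

$$\|\xi^+-\xi_0\|^2\ge\|\xi-\xi_0\|^2+\operatorname{dist}(\xi,T)^2.$$

So each epoch is finite, and Step 3 is entered at most $i+16\Delta^2/\bar r_i^2$ times in the first $i$ epochs.

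In Step 4 of epoch $l$, stage $0$ repeats a round already found to be quiet. That step therefore uses $O(l^2)$ rounds. Since $N_l=O(l^24^l)$, the count follows.

The two equilibrium estimates follow from Theorem 3.1. Let $\xi_i$ be the value of $\xi$ at the end of epoch $i$. The output of Algorithm 3.1 lies in its first ball, so

$$\|x^i-\xi_i'\|\le\frac{\delta_i}2+\bar r_i+\frac{\bar r_i}4\le\delta_i. \tag{4.1}$$

Likewise $\|u^i-\xi_i''\|\le\delta_i$. Together with the test in Step 2, this gives the bound on $\|Ax^i-u^i\|$.

Let a subsequence of $\{\xi_i\}$ converge weakly to $(x,u)$. The tests in Steps 1 and 2 show that $x\in C$, $u\in Q$ and $Ax=u$. Fix $y\in C$. By Lemma 3.1(i), the last round for $f_1$ in Step 3 of epoch $i$ has a point $v_i$ with

$$\langle\hat g_1(v_i),v_i-y\rangle<\gamma_i,$$

where $\gamma_i>0$ and $\gamma_i\to0$. Lemma 3.2 gives $f_1(y,v_i)\le L\gamma_i$ for large $i$. Since $\|v_i-\xi_i'\|\to0$ and $f_1(y,\cdot)$ is weakly lower semicontinuous, we obtain $f_1(y,x)\le0$. Thus $x\in EP(f_1,C)$ by Lemma 2.1. The same argument gives $u\in EP(f_2,Q)$.

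It follows that $(x,u)\in\Gamma$ and $\|(x,u)-\xi_0\|\le\Delta$, so $(x,u)=P_\Gamma\xi_0$. Hence the bounded sequence $\{\xi_i\}$ converges weakly to $P_\Gamma\xi_0$. The bound $\|\xi_i-\xi_0\|\le\|P_\Gamma\xi_0-\xi_0\|$ makes the convergence strong. Finally, (4.1) and its counterpart for $u^i$ transfer it to $(x^i,u^i)$. $\square$

**Corollary 4.1.** *In Theorem 4.1, take $\delta_i=\delta_1/\sqrt i$. Then the outputs converge strongly to a point of $\Gamma$, and the latest output after $n$ oracle calls satisfies both equilibrium estimates with $2^{-i}=O(n^{-1/2}\log^2n)$. The implied constant depends only on $\Delta/\delta_1$.*

*Proof.* If epoch $i$ is the last one completed, then $n=O(4^ii^4)$. This gives the claim when $i\le\log_2n$. Otherwise $2^{-i}\le1/n$. $\square$

For this choice, the guaranteed decay of $\|Ax^i-u^i\|$ is only logarithmic in $n$. A faster decay of $\delta_i$ improves it at the cost stated in Theorem 4.1. We do not claim that this trade-off is optimal.

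## 5. CONCLUSIONS

Under A1–A3, diagonal subgradients and projections solve a nonsmooth pseudomonotone equilibrium problem at the worst-case cost of nonsmooth convex minimization, up to a factor $\log^4(1/\varepsilon)$. Under the Minty condition alone, the deterministic cost is of order $\varepsilon^{-4}$. The difference comes from using pseudomonotonicity away from the solution set. The method also yields strong convergence for split problems of the same class, without paramonotonicity or knowledge of the operator norm.

We have not optimized the numerical constants or the power of the logarithm. We also leave open whether the exponent $2$ persists when $f$ is defined only on $C$ and $C$ contains no ball comparable to its diameter.
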